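# Digital Coding Plus Linear Estimation Is Suboptimal for Gaussian Source Broadcast to Receivers of Comparable Noise, at Every Bandwidth Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Li showed that the standard outer bound for Gaussian source broadcast is trivial under bandwidth compression, and suggested that only linear analog coding can meet it. The standard schemes for mismatched bandwidth are hybrid digital-analog codes in which the weak receiver decodes a message and then estimates linearly. We prove that this architecture can miss part of the distortion region, whatever the encoder and the strong receiver do. For two receivers with noise variances $N_1>N_2$, power $P$ and bandwidth factor $b$, this happens for $b>1$ if $(N_1-N_2)(bP+N_1)<N_2(bP+N_2)$, and for $b<1$ if $N_1<P+2N_2$. Both conditions hold at every power when $N_1/N_2\le(1+\sqrt5)/2$. For $b<1$, with the strong receiver held exactly at its point-to-point optimum, the loss is unbounded as the power grows. Such codes then leave the weak receiver a distortion above $1-b$, whereas a nonlinear code brings it within a factor 9 of its own optimum.

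## I. Introduction and Preliminaries

Yu, Li and Li [1] examined the outer bound of Reznic *et al.* [2] and Tian *et al.* [3] for sending a Gaussian source over a Gaussian broadcast channel. They proved that it improves on the point-to-point bound only under bandwidth expansion. They also observed that equality in it seems to require linear analog coding, which cannot be one-to-one when the dimensions differ.

The hybrid digital-analog (HDA) schemes of [2], [4]–[7] all meet this obstacle in the same way. Digital layers absorb the mismatch, and the weak receiver, having decoded its layers, estimates the rest linearly. Schemes of this kind are optimal in related problems with correlated sources [8], [9]. It is therefore natural to ask whether some refinement of them attains the distortion region under bandwidth mismatch.

In this paper we show that for every mismatch factor $b\ne1$ and every power, the answer is no if the two noise variances are within the golden ratio of each other. Our conditions are in fact wider. Under compression they include every channel on which the weak receiver has an SNR of at least 0 dB.

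We define a class of codes by restricting only the weak receiver, so that the class contains all the schemes of [2], [4]–[7]. We compute its distortion region for $b>1$ and its strong-receiver-optimal point for $b<1$. We then construct codes that do better. We make no claim that our conditions are necessary, and we do not determine the full distortion region.

Nonlinear analog maps go back to Shannon [10] and are well studied at low delay [11]. We know of no published proof that they improve on asymptotic HDA coding in this problem. Our codes are non-Gaussian instances of general hybrid coding [12], [13]. Perturbing a Gaussian solution along Hermite polynomials is the method of Abbe and Zheng [14]. A recent failure of Gaussian signaling for the interference channel is reported in [15].

Section II defines the class of codes and treats expansion and then compression. Section III discusses the results and their limits.

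### Preliminaries

Logarithms are natural, $\phi$ is the standard normal density in any dimension, and $\operatorname{mmse}(A|C)=\mathbb E\|A-\mathbb E[A|C]\|^2$. We write $H_2(t)=(t^2-1)/\sqrt2$. We need three standard facts.

**Lemma 1** (Conditional entropy power inequality [16]). *If $A\in\mathbb R^\ell$, and $Z\sim\mathcal N(0,NI_\ell)$ is independent of $(A,C)$, then*
$$e^{2h(A+Z|C)/\ell}\ge e^{2h(A|C)/\ell}+2\pi eN.$$

**Lemma 2** (Talagrand [17]). *A random vector $\tilde T$ with density $\pi$ can be coupled with a standard normal vector $T$ so that $\mathbb E\|T-\tilde T\|^2\le2\,\mathrm{KL}(\pi\|\phi)$.*

**Lemma 3.** *Let $X\in\mathbb R^n$ be rotation invariant, with $\mathbb E(\|X\|-\sqrt{nP})^2=o(n)$. Let $Z\sim\mathcal N(0,NI_n)$ be independent of $X$. Then $I(X;X+Z)\ge\frac n2\log(1+P/N)-o(n)$.*

*Proof.* Couple $X$ with a vector $G\sim\mathcal N(0,PI_n)$ of the same direction, so that $\mathbb E\|G-X\|^2=o(n)$. Let $Z'\sim\mathcal N(0,\eta I_n)$ be independent of the rest. Since $G+Z+Z'=(X+Z)+(G-X+Z')$,
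$$\frac n2\log\Big(1+\frac P{N+\eta}\Big)\le I(X;X+Z)+\frac{\mathbb E\|G-X\|^2}{2\eta}.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

## II. Main Results

A source $S\sim\mathcal N(0,I_m)$ is encoded into $X\in\mathbb R^n$, where $n=\lfloor bm\rfloor$ and $\mathbb E\|X\|^2\le nP$. Shorter inputs are padded with zeros. Receiver $k$ observes $Y_k=X+Z_k$ with $Z_k\sim\mathcal N(0,N_kI_n)$, where $P>0$ and $N_1>N_2>0$. Put $\Delta=N_1-N_2$. Only the marginal channels matter, so we take $Y_1$ to be $Y_2$ plus independent noise.

The region $\mathcal D$ consists of the pairs $(D_1,D_2)$ for which some sequence of codes with $m\to\infty$ has $\mathbb E\|S-\hat S_k\|^2\le m(D_k+o(1))$ for $k=1,2$. The point-to-point bound is
$$D_k\ge D_k^*=\Big(\frac{N_k}{P+N_k}\Big)^b .$$

**Definition.** Let $d=\min(m,n)$. A sequence of codes is *matched HDA* if the following hold.

1. The encoder also determines a finite-valued message $M$. Receiver 1 forms an estimate $\hat M(Y_1)$ with $\Pr(\hat M\ne M)\to0$, and $H(M|Y_1)=o(m)$.
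2. Receiver 1 outputs
$$\hat S_1=a_{\hat M}+B_{\hat M}\,\psi_{\hat M}(C_{\hat M}Y_1),$$
where the $a_j\in\mathbb R^m$, $B_j\in\mathbb R^{m\times d}$, $C_j\in\mathbb R^{d\times n}$ and measurable maps $\psi_j:\mathbb R^d\to\mathbb R^d$ are arbitrary.

We denote by $\mathcal D_H\subseteq\mathcal D$ the set of pairs achieved by such sequences.

The entropy condition follows from Fano's inequality whenever $M$ has finite rate. Every affine map from $\mathbb R^n$ to $\mathbb R^m$ has the form in item 2, so decoding followed by linear estimation is a special case. The encoder and receiver 2 are unrestricted. Both $\mathcal D$ and $\mathcal D_H$ are closed, by a diagonal argument.

To *clip* an estimate means to project it onto the ball of radius $2\sqrt m$. If $\Pr(\mathcal E)\to0$, then
$$\mathbb E\|S-\operatorname{clip}(\hat S)\|^2\le\mathbb E\big[\|S-\hat S\|^2\mathbf 1_{\mathcal E^c}\big]+o(m).\tag{1}$$
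Indeed, clipping does not increase the error when $\|S\|\le2\sqrt m$, and the clipped error never exceeds $\|S\|+2\sqrt m$. The same bound holds for any orthogonal projection of $S$, even a random one.

All our codes come from the following form of hybrid coding [12], [13]. We prove it with the likelihood encoder [18], which accommodates continuous alphabets.

**Lemma 4.** *Let $S\sim\mathcal N(0,I_{m_0})$ be jointly distributed with random vectors $W_1,W_2$. Let $X\in\mathbb R^{n_0}$ be a function of $(S,W_1,W_2)$, with $n_0\le bm_0$ and $\mathbb E\|X\|^2\le bm_0P$. Suppose that*

*(i) $I(W_1;S)<I(W_1;Y_1)$, or $W_1$ is constant;*

*(ii) $I(S;W_2,Y_2|W_1)<I(X;Y_2|W_1)$.*

*Then $\frac1{m_0}\big(\operatorname{mmse}(S|W_1,Y_1),\ \operatorname{mmse}(S|W_1,W_2,Y_2)\big)\in\mathcal D$. In the codes that achieve this pair, receiver 1 decodes a finite-rate index of a word of $W_1$-letters, applies $\mathbb E[S|W_1,Y_1]$ letter by letter, and clips.*

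*Proof.* Subtracting $I(S;Y_2|W_1,W_2)$ from both sides of (ii) gives $I(W_2;S|W_1)<I(W_2;Y_2|W_1)$. Choose $R_2$ strictly between these two numbers. Choose $R_1$ strictly between the two sides of (i), or $R_1=0$ if $W_1$ is constant. Draw a random superposition codebook of length $\ell$ with rates $R_1,R_2$.

Consider first an ideal system in which the two indices are uniform and the source is generated from the selected words through $P_{S|W_1W_2}$. Averaged over the codebook, its letters are i.i.d. with the prescribed law. By the random coding theorem and the law of large numbers, the following events have probability tending to one:

- receiver 1 finds the first index;
- receiver 2, which can simulate receiver 1, finds both indices;
- the energy and the two squared errors per letter are within $\epsilon$ of their means.

Apply the soft covering lemma [19, Sec. VII] to the second layer and then to the first. It shows that the law of the codebook and source is within vanishing total variation of the law in which the source is standard normal and independent of the codebook. The actual encoder draws the indices from their ideal conditional law given the source and codebook. The three events therefore have probability tending to one in the actual system as well.

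Fix a codebook and an encoder seed for which this remains true. Send zero whenever the energy is too large, and clip both estimates, using (1). The excess energy is absorbed by appending an $O(\epsilon)$ fraction of source samples for which nothing is sent. Let $\epsilon\to0$. ∎

We begin with bandwidth expansion. For $q\in[0,P]$, put $p=bP-(b-1)q$ and
$$\delta_1(q)=\frac{N_1(q+N_1)^{b-1}}{(P+N_1)^b},\qquad
\delta_2(q)=\frac{N_2^b}{(P+N_1)^b}\,\frac{p+N_1}{p+N_2}\Big(\frac{q+N_1}{q+N_2}\Big)^{b-1}.\tag{2}$$
The function $\delta_1$ is increasing, $\delta_1(0)=D_1^*$ and $\delta_2(P)=D_2^*$. For $q<P$ we have $p>q$, and differentiation gives
$$\theta(q):=-\frac{d\log\delta_2}{d\log\delta_1}=\Delta\Big[\frac1{q+N_2}-\frac{q+N_1}{(p+N_1)(p+N_2)}\Big]>0.\tag{3}$$
This curve is the benchmark to be beaten.

**Proposition 1.** *For $b>1$, the set $\mathcal D_H$ consists exactly of the pairs with $D_1\ge\delta_1(q)$ and $D_2\ge\delta_2(q)$ for some $q\in[0,P]$.*

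*Proof.* Achievability is shown in Step 2 of the proof of Theorem 1. For the converse, rotate the channel coordinates, depending on $M$, so that the first $m$ of them determine $C_MY_1$. Write $Y_k=(Y_k',Y_k'')$ with $Y_k'\in\mathbb R^m$. The rotated noises remain white and independent of $(S,M,X)$.

For this proof, define $p,q\ge0$ by
$$h(Y_1'|M)=\tfrac m2\log2\pi e(p+N_1),\qquad h(Y_1''|Y_1',M)=\tfrac{n-m}2\log2\pi e(q+N_1).$$
The Gaussian bound on entropy gives $mp+(n-m)q\le nP$. Since $H(M)=I(M;Y_1)+o(m)$,
$$2H(M)\le n\log(P+N_1)-m\log(p+N_1)-(n-m)\log(q+N_1)+o(m).\tag{4}$$

By (1), the source can be estimated from $(M,Y_1')$ with distortion $D_1+o(1)$. The rate-distortion bound then gives
$$m\log\frac1{D_1+o(1)}\le2I(S;M,Y_1')\le2H(M)+m\log\Big(1+\frac p{N_1}\Big).\tag{5}$$

Degradedness gives $h(Y_2|M)\le h(Y_2'|M)+h(Y_2''|Y_1',M)$. We apply Lemma 1 to both terms and use $I(S;Y_2)\le H(M)+h(Y_2|M)-h(Z_2)$. This yields
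$$m\log\frac1{D_2+o(1)}\le2H(M)+m\log\Big(1+\frac p{N_2}\Big)+(n-m)\log\Big(1+\frac q{N_2}\Big).\tag{6}$$

Insert (4) into (5) and (6), and pass to a subsequence along which $p$ and $q$ converge. We obtain the lower bounds (2) with $p\le bP-(b-1)q$. The second bound decreases in $p$, so we may take equality here. If $q>P$, then $D_1\ge\delta_1(P)$ and $D_2\ge D_2^*=\delta_2(P)$, so $q$ may be replaced by $P$. ∎

**Theorem 1.** *Suppose that $b>1$ and*
$$(N_1-N_2)(bP+N_1)<N_2(bP+N_2).\tag{7}$$
*Then $\mathcal D_H\ne\mathcal D$. More precisely, for all sufficiently small $q>0$, every neighborhood of $(\delta_1(q),\delta_2(q))$ contains a pair in $\mathcal D\setminus\mathcal D_H$.*

*Proof.* Condition (7) is used only in Step 4.

**Step 1: The code.** Fix $q\in(0,P)$. Choose $w\in(0,1)$ so small that
$$\frac1{1-w}+\frac p{N_2}<\Big(1+\frac p{N_2}\Big)\Big(1+\frac q{N_2}\Big)^{b-1}.\tag{8}$$
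Let $f,g$ be bounded functions with zero mean under $\phi$, and let $\epsilon\ge0$ be small. Take $m_0$ large and $n_0=\lfloor bm_0\rfloor$. Generate the following variables independently over $i$.

- For $i\le m_0$, let $(G_i,T_i)$ be a standard normal pair with correlation $\sqrt w$. Let $T_i'$ be $\sqrt\sigma\,G_i$ plus independent standard normal noise, where $\sigma\ge0$.
- For $i\le\min(m_0,n_0-m_0)$, let $V_i$ have conditional density
$$\big(1+\epsilon f(T_i)g(v)\big)\phi(v)\tag{9}$$
given $(G_i,T_i,T_i')$. We call these indices *paired*.
- For the remaining $i\le n_0-m_0$, let $V_i$ be standard normal.

Let $U\sim\mathcal N(0,I_{m_0})$, and let $O$ be a uniformly random orthogonal $n_0\times n_0$ matrix, both independent of everything else. For $v_1\in(0,1)$, set
$$S=\sqrt{1-v_1}\,U+\sqrt{v_1}\,G,\qquad X=O\begin{pmatrix}\sqrt p\,G\\ \sqrt q\,V\end{pmatrix},\qquad W_1=(U,O),\qquad W_2=(T,T',V).$$
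The first layer thus conveys its information by the choice of a subspace, in the spirit of spatial modulation [20]. Each $V_i$ is standard normal, so $\mathbb E\|X\|^2\le bm_0P$.

**Step 2: Its distortions.** Put
$$\beta=\min(1,b-1),\qquad x_k=\frac p{p+N_k},\qquad y_k=\frac q{q+N_k}.$$
Fix a paired index and drop it from the notation. Let $A_k$ and $B_k$ be the coordinates of $O^{\mathsf T}Y_k$ that carry $G$ and $V$, scaled to unit variance. Each is standard normal. Define
$$\iota_k=2\beta I(A_k;B_k),\qquad \eta=\beta\Big(1-\frac{\operatorname{mmse}(G|A_1,B_1)}{1-x_1}\Big).$$
As $m_0\to\infty$,
$$\frac2{m_0}I(X;Y_k|W_1)\to\log\Big(1+\frac p{N_k}\Big)+(b-1)\log\Big(1+\frac q{N_k}\Big)-\iota_k.\tag{10}$$

We have $I(W_1;S)=\frac{m_0}2\log\frac1{v_1}$ and $I(W_1;Y_1)=I(X;Y_1)-I(X;Y_1|W_1)$. Lemma 3 applies to $X$ by the law of large numbers. Hence condition (i) of Lemma 4 holds for large $m_0$ if
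$$v_1>\frac{(p+N_1)(q+N_1)^{b-1}}{(P+N_1)^b}\,e^{-\iota_1}.$$
The right side is below 1 by strict concavity of the logarithm.

The vector $V$ depends on $G$ only through $T$. So given $(W_1,W_2,Y_2)$, the coordinates of $G$ are independent normals of variance
$$v_2=\Big(\frac1{1-w}+\sigma+\frac p{N_2}\Big)^{-1}.$$
By (10), condition (ii) holds for large $m_0$ if
$$v_2>(1+p/N_2)^{-1}(1+q/N_2)^{1-b}e^{\iota_2}.$$
By (8), for small $\epsilon$ we can approach this bound by choosing $\sigma$.

The two distortions tend to $v_1(1-x_1)(1-\eta)$ and $v_1v_2$. Letting $v_1$ and $v_2$ approach their bounds, we conclude that
$$\big(\delta_1(q)e^{-\iota_1}(1-\eta),\ \ \delta_2(q)e^{\iota_2-\iota_1}\big)\in\mathcal D.\tag{11}$$

When $\epsilon=0$, we have $\iota_1=\iota_2=\eta=0$, and $\mathbb E[S|W_1,Y_1]$ is affine in $Y_1$. The resulting codes are matched HDA, with the clipping absorbed into $\psi$. Since $\mathcal D_H$ is closed, this completes the proof of Proposition 1.

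**Step 3: Expansion in $\epsilon$.** Let $\mathbb E_0$ and $\|\cdot\|_2$ denote expectation and the $L^2$ norm at $\epsilon=0$. Define the bounded functions
$$f_k=\mathbb E_0[f(T)|A_k],\qquad g_k=\mathbb E_0[g(V)|B_k],\qquad c=\mathbb E_0\big[(G-\sqrt{x_1}A_1)f(T)\,\big|\,A_1\big].$$
By (9), the pair $(A_k,B_k)$ has density $1+\epsilon f_kg_k$ relative to the product of its marginals. Bayes' rule gives
$$\mathbb E\big[G-\sqrt{x_1}A_1\,\big|\,A_1,B_1\big]=\frac{\epsilon\,c\,g_1}{1+\epsilon f_1g_1}.$$
Also $\mathbb E(G-\sqrt{x_1}A_1)^2=1-x_1$ for every $\epsilon$. Therefore
$$\iota_k=\beta\epsilon^2\|f_k\|_2^2\|g_k\|_2^2+O(\epsilon^3),\qquad
\eta=\beta\epsilon^2\frac{\|c\|_2^2\|g_1\|_2^2}{1-x_1}+O(\epsilon^3).$$

By Proposition 1 and (3), the boundary of $\mathcal D_H$ near $(\delta_1(q),\delta_2(q))$ is a smooth curve of slope $-\theta(q)$ in logarithmic coordinates. The pair (11) lies below this curve by
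$$\theta(q)(\iota_1+\eta)+\iota_1-\iota_2+O(\epsilon^4)=\beta\epsilon^2Q(f,g)+O(\epsilon^3),$$
where
$$Q(f,g)=\theta(q)\|g_1\|_2^2\Big(\|f_1\|_2^2+\frac{\|c\|_2^2}{1-x_1}\Big)+\|f_1\|_2^2\|g_1\|_2^2-\|f_2\|_2^2\|g_2\|_2^2.$$
It remains to make $Q$ positive.

**Step 4: Choice of $f$ and $g$.** The maps $f\mapsto f_k$, $g\mapsto g_k$ and $f\mapsto c$ are linear contractions on $L^2$, the last by the conditional Cauchy–Schwarz inequality. So $Q$ is continuous on $L^2(\phi)\times L^2(\phi)$. It suffices to find zero-mean $f,g\in L^2(\phi)$ with $Q(f,g)>0$, and then to truncate and recenter them.

Take $f=H_2$ and $g(v)=v$. Then
$$f_k=wx_kH_2(A_k),\qquad g_k=\sqrt{y_k}\,B_k,\qquad c=w\sqrt{2x_1}\,(1-x_1)A_1,$$
and hence
$$Q=w^2\big[\theta(q)\,y_1x_1(2-x_1)+y_1x_1^2-y_2x_2^2\big].$$
Write $u_k=1-x_k$ and let $q\to0$. Then $p\to bP$, $y_k/q\to1/N_k$ and $\theta\to\frac\Delta{N_2}(1-u_1u_2)$. Using the identity
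$$\frac{x_2^2}{N_2}-\frac{x_1^2}{N_1}=\frac\Delta{N_1N_2}\big[1-u_1u_2(1+x_1+x_2)\big],$$
we find, with $p=bP$,
$$\lim_{q\to0}\frac Q{w^2q}=\frac{\Delta u_1}{N_1N_2}\big[u_2(x_1+x_2)-u_1(1-u_1u_2)\big]
=\frac{\Delta p^2\big[N_2(p+N_2)-\Delta(p+N_1)\big]}{N_2(p+N_1)^3(p+N_2)^2}.$$
This is positive by (7). So $Q>0$ for all small $q>0$, and (11) lies outside $\mathcal D_H$ for all small $\epsilon>0$. ∎

*Remark 1.* The layer $V$ is decoded only by the strong receiver. In (9) it is correlated with a square of that receiver's own digital description of the source. The strong receiver's posterior therefore stays exactly Gaussian, while the weak receiver learns something from channel uses that it would otherwise discard.

We turn to bandwidth compression, and hold the strong receiver at its optimum. Put
$$r=\frac{P+N_2}{P+N_1},\qquad D_H=1-b\,r\,(1-D_2^*).$$

**Proposition 2.** *For $b<1$, we have $(D_1,D_2^*)\in\mathcal D_H$ if and only if $D_1\ge D_H$.*

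*Proof.* The value $D_H$ is attained by dirty-paper HDA coding as in [6], [7]; this is also the case $s=0$ in the proof of Theorem 2. For the converse, take matched HDA codes achieving $(D_1,D_2^*)$.

**Step 1: The message has zero rate.** Define $p\le P$ by $h(Y_1|M)=\frac n2\log2\pi e(p+N_1)$. Then $H(M)\le\frac n2\log\frac{P+N_1}{p+N_1}+o(m)$. By the rate-distortion bound and Lemma 1,
$$\frac n2\log\Big(1+\frac P{N_2}\Big)-o(m)\le H(M)+h(Y_2|M)-h(Z_2)\le H(M)+\frac n2\log\Big(1+\frac p{N_2}\Big).$$
Since $\frac{p+N_2}{p+N_1}$ is strictly increasing in $p$, this forces $p\to P$. Consequently
$$H(M)=o(m),\qquad h(Y_2|M)\ge\tfrac n2\log2\pi e(P+N_2)-o(m).\tag{12}$$

**Step 2: The errors are evenly spread.** Rotate the source coordinates, depending on $M$, so that the first $n$ coordinate directions contain the range of $B_M$. Write $S=(S',S'')$ with $S'\in\mathbb R^n$.

Let $(C,v)$ be either $(M,1)$ or $((M,Y_2),D_2^*)$. In both cases $\operatorname{mmse}(S|C)\le m(v+o(1))$. In both cases (12) and the capacity bound also give $h(S|C)\ge\frac m2\log2\pi ev-o(m)$. Let $v'$ and $v''$ be the per-coordinate MMSEs of $S'$ and $S''$ given $C$. Then
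$$h(S|C)\le h(S'|C)+h(S''|C)\le\tfrac n2\log2\pi ev'+\tfrac{m-n}2\log2\pi ev''.$$
Strict concavity of the logarithm forces $v',v''\to v$, and then $h(S'|C)=\frac n2\log2\pi ev+o(m)$. In particular,
$$\operatorname{mmse}(S''|M)=m-n+o(m),\qquad I(S';Y_2|M)=\tfrac n2\log\tfrac1{D_2^*}+o(m).\tag{13}$$

**Step 3: The weak receiver.** By (12) and (13),
$$h(Y_2|S',M)\ge\tfrac n2\log2\pi eD_2^*(P+N_2)-o(m).$$
Lemma 1 and the Gaussian bound on $h(Y_1|M)$ then give
$$I(S';Y_1|M)\le\frac n2\log\frac{P+N_1}{D_2^*(P+N_2)+\Delta}+o(m)=\frac n2\log\frac1{1-r(1-D_2^*)}+o(m).$$
Since $h(S'|M)=\frac n2\log2\pi e+o(m)$, it follows that $\operatorname{mmse}(S'|M,Y_1)\ge n\big(1-r(1-D_2^*)\big)-o(m)$.

When $\hat M=M$, the reconstruction of $S''$ depends on $M$ alone. Applying (1) to each part gives
$$mD_1+o(m)\ge\operatorname{mmse}(S'|M,Y_1)+\operatorname{mmse}(S''|M),$$
and hence $D_1\ge D_H$. ∎

**Theorem 2.** *Suppose that $b<1$ and $N_1<P+2N_2$. Then $(D_1,D_2^*)\in\mathcal D$ for some $D_1<D_H$. In particular, $\mathcal D_H\ne\mathcal D$.*

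*Proof.* The hypothesis says that $r>1/2$; it is used only at the end. We let a source coordinate that has no channel use of its own modulate the transmitted power, while keeping the channel input exactly Gaussian.

Scale the channel so that $P+N_2=1$. Put $\lambda=1-N_2^{1-b}\in(0,1)$, so that $(1-\lambda)D_2^*=N_2$. Fix $D\in(D_2^*,1)$ and $s\in[0,1]$.

**Step 1: A measure-preserving modulation.** Let $U,T$ be independent standard normals. Let $(U_s,T_s)$ solve
$$\dot U_s=U_sT_s,\qquad \dot T_s=1-U_s^2,\qquad (U_0,T_0)=(U,T).$$
This is the thermostat flow of Nosé and Hoover [21]. We have $\frac d{ds}(U_s^2+T_s^2)=2T_s$, so the radius changes at rate at most 1 and the flow exists for all time. The flow preserves the normal law, because
$$\partial_u\big(ut\,\phi(u,t)\big)+\partial_t\big((1-u^2)\phi(u,t)\big)=0.$$
Thus $U_s$ is standard normal. Moreover $\ddot U_s$ is a cubic polynomial in $(U_s,T_s)$. The bound on the radius therefore gives
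$$U_s=U+sUT+O(s^2)\quad\text{in }L^j\text{ for every }j<\infty.\tag{14}$$

**Step 2: Two source samples and one channel use.** Define the following functions of $T$:
$$\Theta=\arccos\sqrt\lambda-s\sqrt{\lambda(1-\lambda)}\,T,\qquad \kappa=\sqrt{1-D}\,\sin\Theta,$$
$$a=\frac{\kappa\sqrt{1-\lambda}}{\kappa^2+D},\qquad \tau=\frac{(1-\lambda)D}{\kappa^2+D}-N_2,\qquad \alpha=\frac\tau{\tau+N_2}.$$
Since $\kappa^2+D\le1$ and $D>D_2^*$, we have $\tau>0$.

Given $(T,U)$, draw $S_0\sim\mathcal N(0,\kappa^2+D)$, $X_0\sim\mathcal N(0,\tau)$ and $G\sim\mathcal N(0,1)$ independently. Set
$$S'=\sqrt{1-D}\,U\cos\Theta+S_0,\qquad S''=\sqrt{1-D}\,T+\sqrt D\,G,$$
$$X=\sqrt\lambda\,U_s+aS_0+X_0,\qquad W_2=(T,\ U,\ X_0+\alpha aS_0).$$
The last entry of $W_2$ is Costa's auxiliary variable [22]. The input $X$ is a function of $(S',W_2)$. Given $(T,G)$, the variable $S'$ is standard normal, so $S'$ and $S''$ are independent standard normals.

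Put $\Xi=(aS_0+X_0+Z_2)/\sqrt{1-\lambda}$. Given $(T,U)$, this variable is standard normal and has covariance $\kappa$ with $S_0$. So $\Xi$ is independent of $(T,U)$, and
$$Y_2=\sqrt\lambda\,U_s+\sqrt{1-\lambda}\,\Xi$$
is exactly standard normal. Hence $\mathbb EX^2=P$ and $I(X;Y_2)=\frac12\log\frac1{N_2}$.

Knowing $(W_2,Y_2)$ is equivalent to knowing $T$, $U$, $\Xi$ and $X_0-\alpha(X_0+Z_2)$. Given $(T,U)$, the last variable is independent of $(S_0,\Xi)$, by the choice of $\alpha$. So given $(W_2,Y_2)$, the pair $(S',S'')$ is normal with covariance $DI_2$ and mean
$$\sqrt{1-D}\,(\hat U,T),\qquad\text{where }\hat U=U\cos\Theta+\Xi\sin\Theta.\tag{15}$$

**Step 3: A quadratic weak receiver.** By (14) and the definition of $\Theta$,
$$Y_2-\hat U=s\lambda T\big(\sqrt\lambda\,U+\sqrt{1-\lambda}\,\Xi\big)+O(s^2)\quad\text{in }L^2.$$
Both $Y_2$ and $\hat U$ are standard normal, so
$$\rho:=\mathbb E[\hat UY_2]=1-\tfrac12\lambda^2s^2+O(s^3).$$
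Again by (14),
$$\gamma:=\mathbb E[TH_2(Y_2)]=\frac\lambda{\sqrt2}\,\mathbb E[TU_s^2]=\sqrt2\,\lambda s+O(s^2).$$

The scaled output $A=\sqrt r\,Y_1$ equals $\sqrt r\,Y_2$ plus independent normal noise of variance $1-r$. By (15),
$$\mathbb E[S'A]=\sqrt{(1-D)r}\,\rho,\qquad \mathbb E[S''H_2(A)]=\sqrt{1-D}\,r\gamma.$$
Estimate $S'$ by the best multiple of $A$, and $S''$ by the best multiple of $H_2(A)$. The total squared error is $2-(1-D)\big(r+\Gamma(s)\big)$, where
$$\Gamma(s)=r(\rho^2-1)+r^2\gamma^2=r(2r-1)\lambda^2s^2+O(s^3).\tag{16}$$
The function $\Gamma$ does not depend on $D$.

**Step 4: Assembling a block.** Let $n_0=\lfloor bm_0\rfloor$. Use $\min(n_0,m_0-n_0)$ independent copies of Step 2. On each remaining channel use, apply Step 2 with $s=0$ and with $T,S''$ omitted. Write each remaining source sample as $\sqrt{1-D}\,T+\sqrt D\,G$ with fresh $T,G$, and add its $T$ to $W_2$. Take $W_1$ constant.

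For large $m_0$,
$$I(S;W_2,Y_2)=\frac{m_0}2\log\frac1D<\frac{n_0}2\log\frac1{N_2}=I(X;Y_2).$$
Apply Lemma 4, then let $m_0\to\infty$ and $D\to D_2^*$. We obtain
$$\big(D_H-\min(b,1-b)(1-D_2^*)\Gamma(s),\ \ D_2^*\big)\in\mathcal D.$$

At $s=0$ the weak estimate is linear, and clipping keeps it in a subspace of dimension at most $n$. This proves the achievability part of Proposition 2. If $r>1/2$, then (16) is positive for small $s>0$, which proves the theorem. ∎

Theorems 1 and 2 together give the following dichotomy.

**Corollary 1.** *Let $P>0$ and $1<N_1/N_2\le(1+\sqrt5)/2$. Then $\mathcal D_H=\mathcal D$ if and only if $b=1$.*

*Proof.* For $b=1$, uncoded transmission is matched HDA and attains $(D_1^*,D_2^*)$. For $b<1$, Theorem 2 applies because $N_1<2N_2$. For $b>1$, the right side of (7) minus its left side equals
$$bP(2N_2-N_1)+(N_2^2+N_1N_2-N_1^2),$$
which is positive, so Theorem 1 applies. ∎

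*Remark 2.* The suboptimality extends to $K$ receivers whenever two of them satisfy the hypothesis of Theorem 1 or 2 and the weaker of the two is restricted as in the Definition. One simply allows distortion 1 at the other receivers.

The gains found so far come from small perturbations. Under compression the gain can also be large, since $D_H>1-b$ however good the weak channel is.

**Theorem 3.** *For every $b<1$, $P>0$ and $N_1>N_2>0$, we have $(9D_1^*,D_2^*)\in\mathcal D$.*

*Proof.* We replace Shannon's space-filling map [10] by a Gaussian random field. Such fields were studied as encoders in [23]; here the field maps channel inputs to source descriptions. In this proof $m$ and $n=\lfloor bm\rfloor$ play the roles of $m_0$ and $n_0$.

**Step 1: The field.** Let $J=\lceil e^{1/b}\rceil$ and
$$\zeta(z)=1-(1-z^{2J})^b=\sum_{i\ge1}c_iz^{2Ji}.$$
The $c_i$ are positive and sum to 1. So $\zeta$ is convex on $[-1,1]$ and increasing on $[0,1]$. For $|z|<1$ and $y=z^{2J}$,
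$$\Big(\frac{1-z^{2J}}{1-z^2}\Big)^b\ge\big(1+(J-1)y\big)^b\ge J^{by}\ge e^y\ge e^{\zeta(z)}.$$
Equivalently,
$$\frac{e^{\zeta(z)}}{1-\zeta(z)}\le(1-z^2)^{-b}.\tag{17}$$

Let $F$ map the unit sphere of $\mathbb R^n$ to $\mathbb R^m$. Its coordinates are independent copies of $\sum_i\sqrt{c_i}\,\langle\Lambda_i,v^{\otimes2Ji}\rangle$, where the tensors $\Lambda_i$ have independent standard normal entries. Each coordinate is a Gaussian field with covariance $\zeta(v\cdot v')$.

Let $V$ be uniform on the sphere and let $G$ be standard normal, independent of each other and of $F$. Set
$$X=\sqrt{nP}\,V,\qquad \tilde T=\sqrt{1-1/m}\,F(V)+G/\sqrt m.$$
Let $\pi_F$ be the density of $\tilde T$ given $F$.

**Step 2: $\pi_F$ is nearly normal.** Let $V'$ be an independent copy of $V$, and put $\varrho=(1-1/m)\zeta(V\cdot V')$. Gaussian conditioning gives
$$\mathbb E\Big[\frac{\pi_F(\tilde T)}{\phi(\tilde T)}\,\Big|\,V,\tilde T\Big]=\mathbb E_{V'}\Big[(1-\varrho^2)^{-m/2}\exp\frac{\varrho\|\tilde T\|^2}{1+\varrho}\Big].$$
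We have $0\le\varrho<1$ and $\frac{2\varrho}{1+\varrho}-\log(1+\varrho)\le\varrho$. So Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\pi_F\|\phi)\le\tfrac12\mathbb E\big|\|\tilde T\|^2-m\big|+\log\mathbb E\Big(\frac{e^\varrho}{1-\varrho}\Big)^{m/2}.$$
The first term is $O(\sqrt m)$, because $\tilde T$ is standard normal when averaged over $F$.

The density of $z=V\cdot V'$ is at most $\sqrt n\,(1-z^2)^{(n-3)/2}$. Split the exponent $m/2$ into $(n-3)/(2b)$ and a remainder in $[0,2/b]$. Use (17) for the first part and $e^\varrho/(1-\varrho)\le em$ for the remainder. The last expectation is then at most $2\sqrt n\,(em)^{2/b}$. Hence
$$\mathbb E\,\mathrm{KL}(\pi_F\|\phi)=O(\sqrt m).\tag{18}$$

**Step 3: The weak receiver can estimate $\tilde T$.** Let $V''$ be a conditionally independent copy of $V$ given $Y_1$. Put $x=P/(P+N_1)$. Comparison with the linear estimator shows that $\mathbb E[V\cdot V'']=\mathbb E\|\mathbb E[V|Y_1]\|^2\ge x$. By convexity of $\zeta$,
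$$\tfrac1m\operatorname{mmse}(\tilde T|Y_1,F)=1-\big(1-\tfrac1m\big)\mathbb E\,\zeta(V\cdot V'')\le1-\zeta(x)+\tfrac1m.\tag{19}$$
Furthermore,
$$1-\zeta(x)\le(2J)^b(1-x)^b\le2(e+1)D_1^*<8D_1^*.$$

**Step 4: The code.** Fix a realization of $F$ for which $\sqrt{\operatorname{mmse}(\tilde T|Y_1)}+\sqrt{2\,\mathrm{KL}(\pi_F\|\phi)}$ is at most its mean over $F$. Couple $\tilde T$ with a standard normal $T$ by Lemma 2, independently of the channel noise. By (18), (19) and the triangle inequality, $\operatorname{mmse}(T|Y_1)\le8mD_1^*$ for large $m$.

For $D\in(D_2^*,1)$, set $S=\sqrt{1-D}\,T+\sqrt D\,G'$ with a fresh standard normal $G'$. Take $W_2=(V,T)$ and $W_1$ constant. Then $I(S;W_2,Y_2)=\frac m2\log\frac1D$, which is less than $I(X;Y_2)$ for large $m$ by Lemma 3. Lemma 4 gives $(D+8D_1^*,D)\in\mathcal D$. Let $D\to D_2^*$ and use $D_2^*<D_1^*$. ∎

*Remark 3.* At $D_2=D_2^*$, the best matched HDA distortion of the weak receiver exceeds the true optimum by a factor of at least $(1-b)(1+P/N_1)^b/9$. This factor is unbounded as $P$ grows. The comparison concerns only this end of the tradeoff, since separation is within a constant factor of optimal when both distortions may be relaxed [3], [6].

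## III. Concluding Remarks

We have shown that for every $b\ne1$, every power and sufficiently close noise levels, some achievable distortion pairs are out of reach of all codes whose weak receiver decodes a message and then uses a bandwidth-matched analog stage. In these ranges the distortion region cannot be obtained from hybrid coding with jointly Gaussian auxiliary variables, whatever their number or dimension, because the resulting estimators are affine.

The results also bear on the dimension argument at the end of [1]. The absence of a one-to-one linear map between spaces of different dimensions does not make it optimal to leave the whole mismatch to digital layers. In Theorem 1 the weak receiver gains by reading more channel coordinates than there are source coordinates. In Theorems 2 and 3 it gains by estimating more source coordinates than there are channel uses. In each case the nonlinearity acts only on variables that the strong receiver decodes, so that receiver's posterior remains Gaussian.

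The improvements in Theorems 1 and 2 are strict, but we have not optimized their size. We also prove nothing about whether the two thresholds are sharp. For $b<1$ and $D_2=D_2^*$, Theorem 3 places the least value of $D_1$ between $D_1^*$ and $9D_1^*$, but does not identify it.

## References

[1] L. Yu, H. Li, and W. Li, "Comments on 'Approximate characterizations for the Gaussian source broadcast distortion region'," arXiv:1607.08292, 2016.

[2] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[3] C. Tian, S. Diggavi, and S. Shamai, "Approximate characterizations for the Gaussian source broadcast distortion region," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[4] S. Shamai, S. Verdú, and R. Zamir, "Systematic lossy source/channel coding," *IEEE Trans. Inf. Theory*, vol. 44, no. 2, 1998.

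[5] U. Mittal and N. Phamdo, "Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[6] V. M. Prabhakaran, R. Puri, and K. Ramchandran, "Hybrid digital-analog codes for source-channel broadcast of Gaussian sources over Gaussian channels," arXiv:1101.5207, 2011.

[7] M. P. Wilson, K. Narayanan, and G. Caire, "Joint source channel coding with side information using hybrid digital analog codes," arXiv:0802.3851, 2008.

[8] C. Tian, S. Diggavi, and S. Shamai, "The achievable distortion region of bivariate Gaussian source on Gaussian broadcast channel," arXiv:1006.0644, 2010.

[9] L. Song, J. Chen, and C. Tian, "Broadcasting correlated vector Gaussians," arXiv:1503.02927, 2015.

[10] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, no. 1, 1949.

[11] E. Akyol, K. B. Viswanatha, K. Rose, and T. A. Ramstad, "On zero-delay source-channel coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

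[12] P. Minero, S. H. Lim, and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015.

[13] L. Yu, H. Li, and W. Li, "Distortion bounds for source broadcast problems," arXiv:1601.05661, 2016.

[14] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[15] "A counterexample to the conjectured optimality of Gaussian Han-Kobayashi coding," arXiv:2612.24778, 2026.

[16] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[19] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

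[20] R. Mesleh, H. Haas, S. Sinanović, C. W. Ahn, and S. Yun, "Spatial modulation," *IEEE Trans. Veh. Technol.*, vol. 57, no. 4, 2008.

[21] W. G. Hoover, "Canonical dynamics: Equilibrium phase-space distributions," *Phys. Rev. A*, vol. 31, 1985.

[22] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[23] Y. V. Fyodorov, "A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise," *J. Stat. Phys.*, vol. 175, 2019.
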